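# Identifiability of Simplex Volume Minimization under Arbitrary Quadratic Purity Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

In blind hyperspectral unmixing, the minimum volume enclosing simplex (MVES) can recover $N$ endmembers without pure pixels. Lin, Ma, Li, Chi and Ambikapathi measured pixel purity by the Euclidean norm of the abundance vector and obtained a necessary and a sufficient condition with the same threshold, $1/\sqrt{N-1}$. Their sufficient condition, like the equivalent sufficiently scattered condition, requires the abundances to surround the inscribed ball of the unit simplex. We ask what the threshold becomes when the norm is replaced by an arbitrary convex quadratic function, such as a weighted norm or a Mahalanobis distance. We prove that it is always the largest value of that function at the $N$ facet centroids. Geometrically, a simplex is an MVES of its intersection with an ellipsoid, of any center and shape, if and only if the ellipsoid contains the facet centroids. The same holds for unbounded convex quadrics. The inscribed ball is therefore not needed, and the resulting identifiability condition is strictly weaker than sufficient scattering. We also prove that, for $N\ge4$, ellipsoids are the only smooth convex bodies for which this centroid test is always valid.

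## 1 Introduction

Blind hyperspectral unmixing (HU) seeks the spectra of the materials in a scene, called endmembers, from pixels that are unknown convex combinations of those spectra. Craig [1] proposed to estimate the endmembers by the vertices of the minimum volume enclosing simplex (MVES) of the pixels. Without noise, the estimate is exact if every endmember occurs as a pure pixel [2].

Lin, Ma, Li, Chi and Ambikapathi [3] showed how far the pure-pixel assumption can be relaxed. Their central object is the intersection $\mathcal R(r)$ of the unit simplex with the ball $\{\|s\|\le r\}$. They proved that the unit simplex is the unique MVES of $\mathcal R(r)$ exactly when $r>1/\sqrt{N-1}$. Independently, Fu et al. [4] proved identifiability under the sufficiently scattered condition (SSC) of [5], and the two sufficient conditions were shown to be equivalent in [6].

Later theory has largely kept this hypothesis. It underlies other determinant criteria [7, 8], the inscribed-ellipsoid method [9], and the recent noise analysis of volume minimization [10]. All these guarantees require the convex hull of the abundances to contain the ball inscribed in the unit simplex. This is a symmetric requirement, although abundances are often spread asymmetrically, as in the experiments of [11]. Ellipsoids of varying shape appear in the scattering conditions of Dorrell, Latham and Whittington [12]. Those conditions concern a norm-regularized criterion, and they require the whole ellipsoid to lie in the data hull.

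Our starting point is that the number $1/\sqrt{N-1}$ has two meanings. At this level, $\mathcal R(r)$ becomes the inscribed ball. At the same level, $\mathcal R(r)$ first reaches the centroids of the facets, and by a theorem of Klee [13] any MVES has its facet centroids in the data hull. If the ball is moved or stretched, these two events generally occur at different levels. Klee's theorem rules out recovery below the lower level, and the SSC guarantees recovery above the higher one. *Where is the true threshold?*

We prove that it is always the lower level. Klee's condition is only a first-order optimality condition for a problem that is NP-hard in general [14]. Nevertheless, it implies global optimality whenever the data hull is a simplex cut by a convex quadric. The proof in [3] uses the classical description of the smallest simplices around a ball [15, 16], which is unavailable here because the data hull need not contain that ball. We use instead a determinant inequality for the sum of a nonnegative matrix and a matrix that factors through a second-order cone.

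Section 2 states the problem. Section 3 gives the results, and Section 4 proves them. Section 5 contains examples, and Section 6 concludes.

*Notations:* We assume $N\ge3$ and put $d=N-1$. The symbols $\|\cdot\|$, $\mathbf 1$ and $e_i$ denote the Euclidean norm, the all-one vector and the $i$th unit vector. We write
$$\mathcal A=\{s\in\mathbb R^N\mid \mathbf 1^Ts=1\},\qquad \mathcal H=\{z\in\mathbb R^N\mid \mathbf 1^Tz=0\}.$$
Interiors and volumes of subsets of $\mathcal A$ are taken in $\mathcal A$. The sign $\ge$ is entrywise, and $\succeq$ is the positive semidefinite order. If a matrix $K$ maps $\mathcal H$ into itself, $\det_{\mathcal H}K$ is the determinant of its restriction to $\mathcal H$.

## 2 Problem Statement

### 2.1 Preliminaries

The unit simplex and its facet centroids are
$$\mathcal T_e={\rm conv}\{e_1,\dots,e_N\},\qquad c_i=\frac{\mathbf 1-e_i}{d},\quad i=1,\dots,N.$$
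Its inscribed ball is $\mathcal B=\{s\in\mathcal A\mid\|s\|^2\le1/d\}$.

Let $\mathcal T\subset\mathcal A$ be a $d$-simplex, and let $Q$ be the inverse of the matrix whose columns are its vertices. Then
$$\mathcal T=\{s\in\mathcal A\mid Qs\ge0\},\qquad \mathbf 1^TQ=\mathbf 1^T,\qquad \frac{{\rm vol}\,\mathcal T_e}{{\rm vol}\,\mathcal T}=|\det Q|=|{\det}_{\mathcal H}Q|.\tag{1}$$

### 2.2 Blind HU Problem Setup

We use the noiseless model of [3]:
$$x_n=As_n,\qquad s_n\in\mathcal T_e,\qquad n=1,\dots,L.$$
The endmember matrix $A\in\mathbb R^{M\times N}$ and the abundance matrix $[s_1,\dots,s_L]$ both have rank $N$, and $N$ is known. Put $\mathcal S_L=\{s_1,\dots,s_L\}$.

### 2.3 Minimum-Volume Enclosing Simplex

For a compact $d$-dimensional set $\mathcal U$, let ${\sf MVES}(\mathcal U)$ be the set of $d$-simplices of least volume that contain $\mathcal U$. The map $s\mapsto As$ multiplies all volumes in $\mathcal A$ by the same constant. Hence the MVES of the pixels is unique and has the columns of $A$ as its vertices if and only if
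$${\sf MVES}(\mathcal S_L)=\{\mathcal T_e\};$$
see [3, Proposition 1]. In this case we call $\mathcal S_L$ *identifiable*.

**Fact 1 (Klee [13]).** *Let $\mathcal U\subseteq\mathcal T_e$ be compact and $d$-dimensional. If $\mathcal T_e\in{\sf MVES}(\mathcal U)$, then $c_1,\dots,c_N\in{\rm conv}\,\mathcal U$.*

A short proof is included in Appendix A. The converse is false in general: the simplex ${\rm conv}\{c_1,\dots,c_N\}$ has only $d^{-d}$ times the volume of $\mathcal T_e$.

## 3 Main Results

We first generalize the purity measures of [3]. We then state the identifiability results and discuss their scope.

### 3.1 Pixel Purity Measures

**Definition 1.** A *quadratic purity measure* is a nonconstant convex polynomial $\phi$ of degree at most two on $\mathcal A$.

For such a $\phi$, put
$$\mathcal R_\phi(r)=\{s\in\mathcal T_e\mid\phi(s)\le r\}.$$
The *best* and *uniform* purity levels of the data are
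$$\rho_\phi=\max_n\phi(s_n),\qquad \gamma_\phi=\sup\{r\mid\mathcal R_\phi(r)\subseteq{\rm conv}\,\mathcal S_L\},$$
where $\gamma_\phi=+\infty$ is allowed. We compare them with the *centroid level*
$$\tau_\phi=\max_{i=1,\dots,N}\phi(c_i),$$
which does not depend on the data.

The choice $\phi(s)=\|s\|^2$ is the setting of [3], with all levels squared, and gives $\tau_\phi=1/(N-1)$. Positive weights $\lambda_i$ give
$$\phi(s)=\sum_i\lambda_is_i^2,\qquad \tau_\phi=\frac{\sum_i\lambda_i-\min_i\lambda_i}{(N-1)^2}.\tag{2}$$
A squared Mahalanobis distance describes abundances that are correlated and concentrated around an arbitrary mean.

It is convenient to allow slightly more general regions than the sublevel sets of $\phi$.

**Definition 2.** A *quadric region* is a set
$$\mathcal E=\{s\in\mathcal A\mid\|Bs\|\le\ell^Ts\},$$
where $B$ is a matrix, $\ell$ is a vector, and the inequality is strict at some point of $\mathcal A$.

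By concavity of $\ell^Ts-\|Bs\|$, the inequality is strict exactly on the interior of $\mathcal E$.

Affine functions on $\mathcal A$ are restrictions of linear functions. We can therefore write $\phi(s)\le r$ as $\|Cs\|^2\le u(s)$ with $u$ linear, or equivalently as $\|(2Cs,u(s)-1)\|\le u(s)+1$. Thus $\{\phi\le r\}$ is a quadric region whenever $r>\inf\phi$. Solid ellipsoids, paraboloids, elliptic cylinders and slabs are all of this form. Definition 2 also covers elliptic cones and the convex regions bounded by one sheet of a two-sheeted hyperboloid.

### 3.2 Provable MVES Identifiability

For every quadratic purity measure, the necessary and sufficient thresholds coincide.

**Theorem 1.** *Let $\phi$ be any quadratic purity measure.*

*(a) If $\mathcal T_e\in{\sf MVES}(\mathcal S_L)$, then $\rho_\phi\ge\tau_\phi$.*

*(b) If $\gamma_\phi>\tau_\phi$, then ${\sf MVES}(\mathcal S_L)=\{\mathcal T_e\}$.*

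Part (a) is immediate from Fact 1, and the new content is part (b). The MVES criterion does not involve $\phi$, so it is enough that the data satisfy (b) for *some* $\phi$. Part (b) rests on the following geometric theorem.

**Theorem 2.** *Let $\mathcal E$ be a quadric region such that $\mathcal T_e\cap\mathcal E$ is $d$-dimensional. Then*
$$\mathcal T_e\in{\sf MVES}(\mathcal T_e\cap\mathcal E)\quad\Longleftrightarrow\quad c_1,\dots,c_N\in\mathcal E.$$
*If $c_1,\dots,c_N$ lie in the interior of $\mathcal E$, then ${\sf MVES}(\mathcal T_e\cap\mathcal E)=\{\mathcal T_e\}$.*

The statement is affinely invariant, so it applies to every simplex. Theorem 3 of [3] is the case in which $\mathcal E$ is a ball concentric with $\mathcal T_e$. Uniqueness can fail if centroids lie on the boundary of $\mathcal E$, as it does for $\mathcal E=\mathcal B$.

Two inequalities $u\ge0$ and $v\ge0$ are together equivalent to $|u-v|\le u+v$. Hence Theorem 2 has a purely polyhedral consequence.

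**Corollary 1.** *Suppose that ${\rm conv}\,\mathcal S_L$ is the intersection of $\mathcal T_e$ with two closed half-spaces of $\mathcal A$. Then $\mathcal T_e\in{\sf MVES}(\mathcal S_L)$ if and only if both half-spaces contain all the $c_i$. If both contain them in their interiors, then $\mathcal S_L$ is identifiable.*

### 3.3 Further Discussion

*Sharpness and comparison with the SSC.* If $r<r'$ and $\mathcal R_\phi(r)$ is $d$-dimensional, there is a finite data set with
$$\mathcal R_\phi(r)\subseteq{\rm conv}\,\mathcal S_L\subseteq\mathcal R_\phi(r').\tag{3}$$
To obtain one, triangulate $\mathcal T_e$ finely and take the vertices of the cells that meet $\mathcal R_\phi(r)$. Consequently, $\tau_\phi$ cannot be replaced by a larger number in Theorem 1(a), or by a smaller number in Theorem 1(b).

Now suppose that, at a centroid $c_i$ attaining $\tau_\phi$, the gradient of $\phi$ has a nonzero component along the $i$th facet. This is the generic situation. Since $\mathcal B$ is tangent to that facet at $c_i$, we have $\max_{\mathcal B}\phi>\tau_\phi$. Choose $\tau_\phi<r<r'<\max_{\mathcal B}\phi$ in (3). The resulting data are identifiable, but their hull does not contain $\mathcal B$. Thus a generic purity measure certifies data sets that violate the SSC.

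*Why quadrics.* One may ask whether Theorem 2 extends to other shapes. Among smooth convex bodies it does not.

**Theorem 3.** *Let $N\ge4$, and let $\mathcal C\subset\mathbb R^{N-1}$ be a convex body with $C^\infty$ boundary. The following are equivalent.*

*(i) Every $(N-1)$-simplex $\mathcal T$ whose facet centroids lie in $\mathcal C$ belongs to ${\sf MVES}(\mathcal T\cap\mathcal C)$.*

*(ii) $\mathcal C$ is an ellipsoid.*

*Finding a purity measure.* Given the facets of the data hull, the search for a suitable $\phi$ is a semidefinite program.

**Proposition 1.** *Suppose that*
$${\rm conv}\,\mathcal S_L=\{s\in\mathcal T_e\mid z_j^Ts\ge0,\ j=1,\dots,J\},$$
*where $J\ge1$ and each $z_j$ has a negative entry. Some quadratic purity measure satisfies $\gamma_\phi>\tau_\phi$ if and only if there are a symmetric matrix $\Phi$, scalars $\lambda_j\ge0$ and vectors $\nu_j\ge0$ such that, for all $i$ and $j$,*
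$$c_i^T\Phi c_i\le-1,\qquad 2\Phi+(\lambda_jz_j-\nu_j)\mathbf 1^T+\mathbf 1(\lambda_jz_j-\nu_j)^T\succeq0.\tag{4}$$

The test needs no ground truth. It can be applied to the barycentric coordinates of the pixels in any enclosing simplex returned by an algorithm. Feasibility then certifies that this simplex is the unique global optimum. The size of (4) is polynomial in $N$ and $J$, but $J$ itself can be exponentially large.

## 4 Proof of the Main Results

### 4.1 Proof of Theorem 1

In case (a), Fact 1 gives $c_i\in{\rm conv}\,\mathcal S_L$. Convexity of $\phi$ then gives $\phi(c_i)\le\rho_\phi$.

In case (b), choose $r$ with $\tau_\phi<r<\gamma_\phi$. The quadric region $\{\phi\le r\}$ contains every $c_i$ in its interior. By Theorem 2, $\mathcal T_e$ is the unique MVES of $\mathcal R_\phi(r)$. Every simplex containing $\mathcal S_L$ contains $\mathcal R_\phi(r)$, and $\mathcal T_e$ contains $\mathcal S_L$. Hence $\mathcal T_e$ is the unique MVES of $\mathcal S_L$. ∎

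### 4.2 Proof of Theorem 2

Necessity is Fact 1. Sufficiency uses the following inequality, which is proved in Section 4.3.

**Lemma 1.** *Let $P\in\mathbb R^{N\times N}$ be nonnegative, with column sums $p_1,\dots,p_N$. Let $w\in\mathcal T_e$ and $\epsilon\in\mathbb R$. Suppose that the rows $y_k^T$ of $Y\in\mathbb R^{N\times m}$ and the columns $u_i$ of $U\in\mathbb R^{m\times N}$ satisfy*
$$\sum_ky_k=0,\qquad\|y_k\|\le w_k,\qquad\|u_i\|\le p_i+\epsilon.$$
*Then $K=(I-w\mathbf 1^T)P+YU$ satisfies*
$$|{\det}_{\mathcal H}K|\le\Big(\frac{\epsilon+\sum_ip_i}{d}\Big)^{d}.$$

Assume that $c_1,\dots,c_N\in\mathcal E$. Let $\mathcal T$ be a $d$-simplex containing $\mathcal T_e\cap\mathcal E$, and let $q_k^T$ be the rows of its matrix $Q$ in (1). We must show that $|\det Q|\le1$.

*Step 1: Conic duality.* Consider the second-order cone $\mathcal L=\{(t,v)\mid\|v\|\le t\}$ and the Lorentz form
$$[(t,v),(t',v')]=tt'-v^Tv'.$$
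Put $\Lambda s=(\ell^Ts,Bs)$. Each $q_k^T$ is nonnegative on the cone $\{s\ge0\mid\Lambda s\in\mathcal L\}$, because this cone is generated by $\mathcal T_e\cap\mathcal E$. The point $\mathbf 1/N$ is strictly feasible, since it is interior to ${\rm conv}\{c_1,\dots,c_N\}\subseteq\mathcal E$. Conic duality [17] therefore gives a matrix $P\ge0$ and vectors $\hat y_k\in\mathcal L$ such that
$$q_k^Ts=(Ps)_k+[\hat y_k,\Lambda s]\qquad\text{for all }s\in\mathbb R^N.\tag{5}$$

We may assume that $\sum_k\hat y_k$ is interior to $\mathcal L$. Indeed, for small $\kappa>0$,
$$\mathbf 1^Ts/N=(\mathbf 1/N-\kappa\ell)^Ts+[(\kappa,0),\Lambda s],\qquad \mathbf 1/N-\kappa\ell\ge0.$$
So for $0<t<1$, the matrix $(1-t)Q+t\mathbf 1\mathbf 1^T/N$ has unit column sums and a representation (5) with every $\hat y_k$ interior to $\mathcal L$. It suffices to bound its determinant and let $t\to0$.

*Step 2: Reduction to Lemma 1.* The hypothesis $c_i\in\mathcal E$ says that $\hat u_i=\Lambda(\mathbf 1-e_i)$ lies in $\mathcal L$.

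There is a linear map that preserves both $\mathcal L$ and the Lorentz form and sends $\sum_k\hat y_k$ to $(\lambda,0)$ for some $\lambda>0$. Apply this map to all $\hat y_k$ and $\hat u_i$. Then divide the former by $\lambda$ and multiply the latter by $\lambda$. Call the results $(w_k,y_k)$ and $(b_i,u_i)$. They satisfy
$$[\hat y_k,\hat u_i]=w_kb_i-y_k^Tu_i,\quad \sum_kw_k=1,\quad\sum_ky_k=0,\quad\|y_k\|\le w_k,\quad\|u_i\|\le b_i.$$

Sum (5) over $k$ at $s=\mathbf 1-e_i$. This gives $d=\sum_lp_l-p_i+b_i$, that is,
$$b_i=p_i+\epsilon,\qquad\text{where }\epsilon=d-\sum_lp_l.$$
For $z\in\mathcal H$ we have $\Lambda z=-\sum_iz_i\hat u_i$ and $\sum_ib_iz_i=\sum_ip_iz_i=\mathbf 1^TPz$. Hence (5) becomes
$$Qz=(I-w\mathbf 1^T)Pz+YUz.$$
Lemma 1 gives $|\det Q|\le1$, which proves the equivalence.

*Step 3: Uniqueness.* Put $\psi(s)=\ell^Ts-\|Bs\|$, and suppose that $\psi(c_i)>t>0$ for all $i$. Let $\mathcal K_0=\mathcal T_e\cap\{\psi\ge t\}$. The set $\{\psi\ge t\}$ is a quadric region, so $\mathcal T_e\in{\sf MVES}(\mathcal K_0)$ by Step 2. Since $\psi$ is concave and bounded on $\mathcal T_e$, there is a $\delta\in(0,1)$ with
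$$(1-\delta)\mathcal K_0+\delta\mathcal T_e\subseteq\mathcal T_e\cap\mathcal E.\tag{6}$$

Let $\mathcal T\in{\sf MVES}(\mathcal T_e\cap\mathcal E)$. It has the same volume as $\mathcal T_e$, so it is also an MVES of $\mathcal K_0$. Each of its facets must then meet $\mathcal K_0$, since otherwise that facet could be moved inward. Thus for each $k$ there is an $s\in\mathcal K_0$ with $q_k^Ts=0$. By (6),
$$0\le q_k^T\big((1-\delta)s+\delta e_i\big)=\delta\,q_k^Te_i\qquad\text{for every }i.$$
Hence $\mathcal T_e\subseteq\mathcal T$, and equality of volumes gives $\mathcal T=\mathcal T_e$. ∎

### 4.3 Proof of Lemma 1

When $P$ is diagonal, the lemma follows from a trace estimate in a suitable inner product. The difficulty is that a row of $P$ may contain several positive entries. The next lemma merges two such entries while keeping $\epsilon+\sum_lp_l$ fixed. In its statement, ${\rm vol}(v_1,\dots,v_N)$ is the $d$-dimensional volume of ${\rm conv}\{v_1,\dots,v_N\}$.

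**Lemma 2.** *Let $f_1,\dots,f_N$ lie in a Euclidean space $\mathbb F$, and let $\pi$ map $\{1,\dots,N\}$ into itself. Suppose that $p_l\ge0$, $p_l+\epsilon>0$, $u_l\in\mathbb R^m$ and $\|u_l\|\le p_l+\epsilon$ for all $l$. Let $i\ne j$ satisfy $\pi(i)=\pi(j)$ and $p_i,p_j>0$. Define*
$$\epsilon'=\epsilon+\frac{2p_ip_j}{\epsilon+p_i+p_j},\qquad p_i'=p_i+p_j-(\epsilon'-\epsilon),\qquad p_j'=0,\tag{7}$$
*and $p_l'=p_l$ for $l\ne i,j$. Then $p_i'>0$ and $\epsilon'>|\epsilon|$. Moreover, there are $u_l'\in\mathbb R^{2m}$ with $\|u_l'\|\le p_l'+\epsilon'$ such that*
$${\rm vol}\big((u_l\oplus p_lf_{\pi(l)})_{l=1}^N\big)\le{\rm vol}\big((u_l'\oplus p_l'f_{\pi(l)})_{l=1}^N\big).$$

The proof is in Appendix B. We now prove Lemma 1. Put $\sigma=\epsilon+\sum_ip_i$.

*Step 1: Reduction to one entry per column.* By continuity, we may assume that all $w_k$ and all $p_i+\epsilon$ are positive. To see this, replace $(\epsilon,w,Y)$ by $(\epsilon+t,\ (1-t)w+t\mathbf 1/N,\ (1-t)Y)$ and let $t\downarrow0$.

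The quantity $\det_{\mathcal H}K$ is affine in each column of $P$. With the column sums fixed, its absolute value is therefore maximized when each column has at most one nonzero entry. We may thus assume that column $i$ of $P$ is $p_ie_{\pi(i)}$, for some map $\pi$.

*Step 2: Merging.* Apply (7) to the numbers $(p,\epsilon)$ repeatedly, as long as two indices with positive $p$ have the same image under $\pi$. Each application reduces the number of positive entries and preserves $\sigma$. The process ends with numbers $(p^*,\epsilon^*)$ satisfying
$$\epsilon^*+\sum_kp_k^*=\sigma,\qquad b_k^*:=p_k^*+\epsilon^*>0.$$

The map $\pi$ is injective on $\mathcal I=\{k\mid p_k^*>0\}$, and $\pi(\mathcal I)=\{\pi(i)\mid p_i>0\}$. Permuting the rows of $P$, $Y$ and $w$ together does not change $|\det_{\mathcal H}K|$. We may therefore assume that $\pi(k)=k$ for $k\in\mathcal I$. The matrix $K$ still has the original column sums $p_i$. The merged numbers will be used to choose an inner product.

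*Step 3: The inner product.* Put $g_k=w_k/b_k^*$. Equip $\mathbb R^N$, and hence $\mathcal H$, with
$$\langle z,z'\rangle_g=\sum_kz_kz_k'/g_k.$$
Let $G$ be the restriction of $(I-w\mathbf 1^T){\rm Diag}(p^*)$ to $\mathcal H$. Since $\sum_kb_k^*z_k=\sum_kp_k^*z_k$ on $\mathcal H$,
$$\langle z,Gz'\rangle_g=\sum_k\frac{p_k^*b_k^*}{w_k}z_kz_k'-\Big(\sum_kp_k^*z_k\Big)\Big(\sum_kp_k^*z_k'\Big).$$
So $G$ is self-adjoint.

Let $\beta_k=\min\{p_k^*,b_k^*\}\ge0$. The difference $\beta_k-p_k^*$ does not depend on $k$. By the Cauchy–Schwarz inequality and $\sum_kw_k=1$, every $z\in\mathcal H$ satisfies
$$\Big(\sum_kp_k^*z_k\Big)^2=\Big(\sum_k\beta_kz_k\Big)^2\le\sum_k\frac{\beta_k^2z_k^2}{w_k}\le\sum_k\frac{p_k^*b_k^*}{w_k}z_k^2.$$
Thus $G$ is positive semidefinite. The matrix defining $G$ maps all of $\mathbb R^N$ into $\mathcal H$, so ${\rm tr}\,G=\sum_kp_k^*(1-w_k)$. In particular,
$${\rm tr}\,G+\sum_kw_kb_k^*=\sigma.\tag{8}$$

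*Step 4: A factorization of $K$.* Choose an index $l\notin\mathcal I$ if there is one, and any index $l$ otherwise. Define
$$f_k=G^{1/2}(e_k-e_l)/p_k^*\quad(k\in\mathcal I),\qquad f_k=0\quad(k\notin\mathcal I).$$
We claim that, for $z\in\mathcal H$,
$$\sum_iz_ip_i^*f_{\pi(i)}=G^{1/2}z,\qquad G^{1/2}\sum_iz_ip_if_{\pi(i)}=(I-w\mathbf 1^T)Pz.\tag{9}$$

If $\mathcal I$ contains every index, no merge took place and $P={\rm Diag}(p^*)$. Both identities are then immediate. Otherwise $p_l^*=0$, and so $G(e_k-e_l)=p_k^*(e_k-w)$ for every $k$. For $k\notin\mathcal I$, this gives $G^{1/2}(e_k-e_l)=0$, which proves the first identity. For $k\in\mathcal I$, it gives $G^{1/2}f_k=e_k-w$. This proves the second identity, because $\pi(i)\in\mathcal I$ whenever $p_i>0$.

Define $\Xi:\mathcal H\to\mathbb R^m\oplus\mathcal H$ and $\Theta:\mathbb R^m\oplus\mathcal H\to\mathcal H$ by
$$\Xi z=\sum_iz_i\,(u_i\oplus p_if_{\pi(i)}),\qquad\Theta(u\oplus z)=Yu+G^{1/2}z.$$
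By (9), $K=\Theta\Xi$ on $\mathcal H$. Let $\dagger$ denote the adjoint, with the standard inner product on $\mathbb R^m$ and $\langle\cdot,\cdot\rangle_g$ on $\mathcal H$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$({\det}_{\mathcal H}K)^2\le\det(\Theta\Theta^\dagger)\det(\Xi^\dagger\Xi).\tag{10}$$

*Step 5: Bounding the two factors.* By (8),
$${\rm tr}(\Theta\Theta^\dagger)=\sum_k\frac{\|y_k\|^2}{g_k}+{\rm tr}\,G\le\sum_kw_kb_k^*+{\rm tr}\,G=\sigma.$$
The arithmetic–geometric mean inequality gives $\det(\Theta\Theta^\dagger)\le(\sigma/d)^d$.

The number $\det(\Xi^\dagger\Xi)^{1/2}$ equals ${\rm vol}\big((u_i\oplus p_if_{\pi(i)})_i\big)$ times a positive constant that depends only on $g$. Apply Lemma 2 along the merges of Step 2, with $\mathbb F=(\mathcal H,\langle\cdot,\cdot\rangle_g)$ and the $f_k$ held fixed. This produces vectors $u_i^*$ with $\|u_i^*\|\le b_i^*$ and
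$$\det(\Xi^\dagger\Xi)\le\det(\Xi_*^\dagger\Xi_*),\qquad\text{where }\ \Xi_*z=\Big(\sum_iz_iu_i^*\Big)\oplus G^{1/2}z.$$
Here we used the first identity in (9).

The vectors $\sqrt{g_i}\,e_i$ form an orthonormal basis of $\mathbb R^N$ for $\langle\cdot,\cdot\rangle_g$. Restricting a map to $\mathcal H$ does not increase its Frobenius norm. Hence
$${\rm tr}(\Xi_*^\dagger\Xi_*)\le\sum_ig_i\|u_i^*\|^2+{\rm tr}\,G\le\sum_iw_ib_i^*+{\rm tr}\,G=\sigma.$$
So the second factor in (10) is also at most $(\sigma/d)^d$, and Lemma 1 follows. ∎

### 4.4 Proof of Theorem 3

Theorem 2 shows that (ii) implies (i). For the converse, put $n=d-1\ge2$. We use two classical facts. The first is that the largest $n$-simplices inscribed in a sphere are exactly the regular ones [15, 16]. The second is the following.

**Fact 2 (Maschke–Pick–Berwald; see [18, Chapter II]).** *A connected smooth hypersurface in $\mathbb R^{n+1}$, $n\ge2$, with definite second fundamental form and vanishing affine cubic form lies on a quadric.*

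For a graph $\zeta=\|y\|^2+q(y)+O(\|y\|^4)$, with $q$ a homogeneous cubic, the affine cubic form vanishes at the origin exactly when $q$ is divisible by $\|y\|^2$.

Assume (i), and fix a boundary point of positive Gauss curvature. In suitable affine coordinates $(y,\zeta)\in\mathbb R^n\times\mathbb R$, the body is locally the epigraph of
$$F(y)=\|y\|^2+q(y)+O(\|y\|^4).$$
For $t>0$, let $\mathcal C_t$ be the image of $\mathcal C$ under $(y,\zeta)\mapsto(y/t,\zeta/t^2)$. It also satisfies (i). On any fixed bounded set, and for small $t$, it coincides with the epigraph of
$$F_t(y)=F(ty)/t^2=\|y\|^2+tq(y)+O(t^2).$$
This function is smooth in $(t,y)$ up to $t=0$.

Let $\mathcal M$ be the set of tuples $\mathbf u=(u_1,\dots,u_d)$ of unit vectors in $\mathbb R^n$ that form a regular simplex. Put $\mu(\mathbf u)=\sum_iq(u_i)$. We shall find a tuple that both minimizes and maximizes $\mu$ on $\mathcal M$.

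*Step 1: Inscribed simplices.* Let $\mathbf v_t$ be the vertex tuple of a largest $n$-simplex in the section $\mathcal C_t\cap\{\zeta=1\}$. Its vertices lie on the boundary of the section, whose radial function is $1-tq(\omega)/2+O(t^2)$ for $\|\omega\|=1$. Along a sequence $t\downarrow0$, which we now fix, $\mathbf v_t$ converges to some $\mathbf u\in\mathcal M$.

Let $V(t,\boldsymbol\omega)$ be the volume of the simplex whose vertices are the boundary points of the section in the directions $\omega_1,\dots,\omega_d$. Let $\boldsymbol\omega_t$ be the directions of $\mathbf v_t$. For every $\mathbf u'\in\mathcal M$,
$$V(t,\boldsymbol\omega_t)\ge V(t,\mathbf u'),\qquad V(0,\boldsymbol\omega_t)\le V(0,\mathbf u').$$
Subtracting, dividing by $t$ and passing to the limit gives $\partial_tV(0,\mathbf u)\ge\partial_tV(0,\mathbf u')$. On $\mathcal M$, the volume $V(0,\cdot)$ is a constant $V_0$, and $\partial_tV(0,\cdot)=-\frac{n}{2d}V_0\,\mu$. Therefore $\mathbf u$ minimizes $\mu$.

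*Step 2: Enclosing simplices.* Put $h_0=1+2/n$. Let $\mathbf v$ be near $\mathcal M$, let $h$ be near $h_0$, and let $t\ge0$ be small. Define $\mathcal T(t,h,\mathbf v)$ to be the simplex bounded by $\{\zeta=h\}$ and by the tangent hyperplanes to the graph of $F_t$ at $v_1,\dots,v_d$. Its volume $W(t,h,\mathbf v)$ is a smooth function. The simplex contains the cap $\mathcal C_t\cap\{\zeta\le h\}$, and its intersection with $\mathcal C_t$ is exactly this cap. Here $\mathcal C_0$ denotes the solid paraboloid $\{\zeta\ge\|y\|^2\}$.

By maximality of $\mathbf v_t$, the tangent plane of the section at each vertex of $\mathbf v_t$ is parallel to the opposite face. So the tangent hyperplanes at $\mathbf v_t$ bound a simplicial cone whose section at height $1$ has the points of $\mathbf v_t$ as its facet centroids. The apex of this cone has height $\zeta_t\to-1$. Set
$$h_t=\zeta_t+\frac dn(1-\zeta_t),$$
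so that $h_t\to h_0$. The centroids of the lateral facets of $\mathcal T(t,h_t,\mathbf v_t)$ are then the points of tangency. The centroid of the remaining facet tends to $(0,h_0)$, so it lies in $\mathcal C_t$ for small $t$. By (i), this simplex is an MVES of the cap of $\mathcal C_t$ of height $h_t$.

For $\mathbf u'\in\mathcal M$, put $\mathbf v_t'=\sqrt{h_t/h_0}\,\mathbf u'$. The same computation shows that the facet centroids of $\mathcal T(0,h_t,\mathbf v_t')$ lie in $\mathcal C_0$. By Theorem 2, that simplex is an MVES of the cap of $\mathcal C_0$ of height $h_t$. We conclude that
$$W(t,h_t,\mathbf v_t)\le W(t,h_t,\mathbf v_t'),\qquad W(0,h_t,\mathbf v_t)\ge W(0,h_t,\mathbf v_t').$$
As in Step 1, it follows that $\partial_tW(0,h_0,\mathbf u)\le\partial_tW(0,h_0,\mathbf u')$.

At $(0,h_0,\mathbf u')$, the vertical velocity of the $i$th lateral facet is an affine function of $y$. Its value at the centroid of that facet is $q(u_i')$. Hence $\partial_tW(0,h_0,\cdot)=-\kappa\mu$ on $\mathcal M$, where $\kappa>0$ is the common volume of the projections of the lateral facets onto $\mathbb R^n$. Therefore $\mathbf u$ also maximizes $\mu$.

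*Step 3: The cubic form vanishes.* By Steps 1 and 2, $\mu$ is constant on $\mathcal M$. Since $\mu$ is odd, it is zero.

Write $q(y)=q_0(y)+\|y\|^2v^Ty$ with $q_0$ harmonic. The second term contributes nothing to $\mu$, because $\sum_iu_i=0$. The harmonic cubics for which $\mu\equiv0$ form an $O(n)$-invariant subspace. This subspace is proper: the cubic $(u_1^Ty)^3$, and hence its harmonic part, has $\mu(\mathbf u)=1-n^{-2}\ne0$. Since $O(n)$ acts irreducibly on harmonic cubics, $q_0=0$.

*Step 4: Conclusion.* The boundary points of positive Gauss curvature form a nonempty open set. By Step 3 and Fact 2, a connected component $\Omega$ of this set lies on a quadric. This quadric has a point with definite second fundamental form. It is therefore an ellipsoid, an elliptic paraboloid or a two-sheeted hyperboloid, and its curvature vanishes nowhere. By continuity of the curvature, $\Omega$ is closed, so it is the whole boundary of $\mathcal C$. Compactness then forces $\mathcal C$ to be an ellipsoid. ∎

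### 4.5 Proof of Proposition 1

Every polynomial of degree at most two on $\mathcal A$ can be written as $\phi(s)=s^T\Phi s$. By homogeneity and continuity, the matrix inequality in (4) is equivalent to
$$\phi(s)+\lambda_jz_j^Ts-\nu_j^Ts\ge0\qquad\text{for all }s\in\mathcal A.\tag{11}$$

Suppose that (4) holds. Then $\Phi$ is positive semidefinite on $\mathcal H$, so $\phi$ is convex. By (11), $\phi\ge0$ on the nonempty set $\mathcal T_e\setminus{\rm conv}\,\mathcal S_L$. Hence $\phi$ is nonconstant and $\gamma_\phi\ge0>\tau_\phi$.

Conversely, suppose that $\gamma_\phi>\tau_\phi$. After shifting and rescaling $\phi$, we have $\tau_\phi\le-1$ and $\gamma_\phi>0$. Then $\phi>0$ on the nonempty set $\{s\in\mathcal T_e\mid z_j^Ts<0\}$. So $\phi\ge0$ on its closure, the polytope $\{s\in\mathcal T_e\mid z_j^Ts\le0\}$. The Lagrange multipliers for minimizing the convex function $\phi$ over this polytope give (11). ∎

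## 5 Examples

The following examples are computed in closed form.

**Example 1 (two groups of materials).** Corollary 1 of [3] assumes two-endmember pixels for every ordered pair of endmembers. Suppose instead that the endmembers form two groups of size $N/2$, and that only materials from different groups mix. The abundance vectors are
$$\alpha e_i+(1-\alpha)e_j,\qquad i\text{ and }j\text{ in different groups},$$
where $1/2<\alpha<1$. Let $v$ have entries $+1$ on the first group and $-1$ on the second. Then
$${\rm conv}\,\mathcal S_L=\{s\in\mathcal T_e\mid|v^Ts|\le2\alpha-1\}.$$
Since $|v^Tc_i|=1/(N-1)$, our Corollary 1 shows that the data are identifiable when
$$\alpha>\frac12+\frac1{2(N-1)},$$
and that $\mathcal T_e$ is not an MVES when $\alpha$ is below this value. In contrast, the hull contains $\mathcal B$ only when
$$\alpha\ge\frac12+\frac1{2\sqrt{N-1}}.$$
The SSC thus overstates the required imbalance $2\alpha-1$ by a factor of $\sqrt{N-1}$.

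**Example 2 (a scarce material).** Let $N=10$ and $\phi(s)=40s_1^2+s_2^2+\dots+s_{10}^2$. By (2), $\tau_\phi=16/27<0.593$. Any data set satisfying (3) with $r=0.595$ and $r'=0.6$ is therefore identifiable. No pixel in such a set contains more than $12.3\%$ of the first material, or more than $77.5\%$ of any other. The SSC would require a pixel with at least $20\%$ of the first material, because $\max_{s\in\mathcal B}s_1=2/N$.

**Example 3 (three cuts).** Our Corollary 1 does not extend to three half-spaces. Let $N=3$ and $1/2<\alpha<2/3$. The three inequalities $s_i\le\alpha$ hold strictly at every facet centroid. However, they define a triangle in $\mathcal A$ of area $(3\alpha-1)^2\,{\rm vol}\,\mathcal T_e$, which is less than ${\rm vol}\,\mathcal T_e$.

## 6 Conclusion

For every convex quadratic measure of pixel purity, the identifiability threshold of the MVES criterion is the largest value of that measure at a facet centroid. The threshold $1/\sqrt{N-1}$ of [3] is the isotropic case, in which reaching the facet centroids happens to coincide with containing the inscribed ball. In dimension at least three, the validity of the centroid test characterizes ellipsoids among smooth convex bodies. We have not classified the cases of nonuniqueness when a centroid lies on the quadric, and Theorem 3 does not cover planar or nonsmooth bodies.

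## Appendix

### A Proof of Fact 1

Suppose, say, that $c_1\notin{\rm conv}\,\mathcal U$. Separation in $\mathcal A$ gives a vector $z$ with $z^Ts>0$ on $\mathcal U$ and $z^Tc_1<0$. For small $t>0$, the matrix
$$Q=I-t\,{\rm Diag}(z)+te_1z^T$$
has unit column sums and satisfies $Qs\ge0$ on $\mathcal U$. It is triangular, and
$$\det Q=\prod_{j\ge2}(1-tz_j)=1-td\,z^Tc_1+O(t^2)>1.$$
By (1), it defines an enclosing simplex smaller than $\mathcal T_e$. ∎

### B Proof of Lemma 2

We construct the new vectors as functions of one random sign. The $\mathbb R^m$-valued functions of this sign, with the norm $(\mathbb E\|\cdot\|^2)^{1/2}$, form a Euclidean space of dimension $2m$.

*Step 1: Scalar identities.* Write $p'=p_i'$, $b_i=p_i+\epsilon$ and $b_j=p_j+\epsilon$. Put
$$D=\epsilon+p_i+p_j=\epsilon'+p',\qquad\eta=p_i-p_j,\qquad R=p_ib_j+p_jb_i,\qquad\theta=\frac{2\sqrt{p_ip_jb_ib_j}}{D}.$$
The numbers $D$, $R$ and $\theta$ are positive. Direct expansion gives
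$$Dp'=p_ib_i+p_jb_j,\quad D\eta=p_ib_i-p_jb_j,\quad D\epsilon'=b_ib_j+p_ip_j,\quad D\epsilon=b_ib_j-p_ip_j.$$
Hence $p'>|\eta|$, $\epsilon'>|\epsilon|$, and
$$\theta^2=p'^2-\eta^2=\epsilon'^2-\epsilon^2,\qquad R=p'D-\eta^2=p'\epsilon'+\theta^2.$$
These imply
$$\eta^2\epsilon'+\theta^2D=p'R,\qquad\eta^2\epsilon'^2+\theta^2D^2=R^2+\theta^2\eta^2,\tag{12}$$
and
$$(p+\epsilon)^2+\theta^2\le(p+\epsilon')^2\qquad\text{for every }p\ge0.\tag{13}$$
Also, $|\epsilon\eta|=|p_ib_j-p_jb_i|\le R$.

*Step 2: The construction.* Let $\xi_i=u_i/b_i$ and $\xi_j=u_j/b_j$, which have norm at most one. Put
$$\Delta=u_i-u_j,\qquad z=\frac{p_iu_j-p_ju_i}{R},\qquad h=\frac{\theta D}{2R}(\xi_i+\xi_j).$$
With $\alpha=p_ib_j/R\in(0,1)$, we have $z=\alpha\xi_j-(1-\alpha)\xi_i$ and $h=\sqrt{\alpha(1-\alpha)}\,(\xi_i+\xi_j)$. Therefore
$$\|z\|^2+\|h\|^2=\alpha\|\xi_j\|^2+(1-\alpha)\|\xi_i\|^2\le1.\tag{14}$$

Let $\varsigma\in\{-1,1\}$ be a random sign with mean $\eta/p'$, and let $\chi=(p'\varsigma-\eta)/\theta$. Then
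$$\mathbb E\chi=0,\qquad\mathbb E\chi^2=1,\qquad p'\varsigma=\eta+\theta\chi,\qquad p'\varsigma\chi=\theta-\eta\chi.\tag{15}$$
Define
$$\begin{aligned}
u_i'&=\varsigma\big(\epsilon'z+\Delta+(\epsilon+R/D)\chi h\big),\\
u_j'&=\varsigma\big(\epsilon'z+\epsilon\chi h\big),\\
u_l'&=u_l-\theta\chi z\qquad(l\ne i,j).
\end{aligned}$$

*Step 3: The norm bounds.* By (13) and (14),
$$\mathbb E\|u_l'\|^2=\|u_l\|^2+\theta^2\|z\|^2\le(p_l+\epsilon')^2\qquad(l\ne i,j),$$
and
$$\mathbb E\|u_j'\|^2=\epsilon'^2\|z\|^2+\epsilon^2\|h\|^2\le\epsilon'^2.$$

The remaining quantity is
$$\mathbb E\|u_i'\|^2=\|\epsilon'z+\Delta\|^2+(\epsilon+R/D)^2\|h\|^2.$$
It has the form $C_1\|\xi_i\|^2+C_2\|\xi_j\|^2+2C_3\xi_i^T\xi_j$ with $C_1,C_2\ge0$. It is thus at most $C_1+C_2+2|C_3|$, which is the larger of its values at the scalar pairs $(\xi_i,\xi_j)=(-1,1)$ and $(1,1)$.

At $(-1,1)$ the value is $(\epsilon'-b_i-b_j)^2=(p'+\epsilon)^2$. At $(1,1)$, by (12), it is
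$$\frac{\eta^2(R+\epsilon\epsilon')^2+\theta^2(R+\epsilon D)^2}{R^2}=(p'+\epsilon)^2+\theta^2\frac{\epsilon^2\eta^2}{R^2}.$$
Both values are at most $(p'+\epsilon')^2$, by (13) and $|\epsilon\eta|\le R$.

*Step 4: An identity for oriented areas.* Regard $\mathbb R^m$ and $\mathbb F$ as orthogonal subspaces of $\mathbb R^m\oplus\mathbb F$. Write
$$v_l=u_l+p_lf_{\pi(l)},\qquad v_l'=u_l'+p_l'f_{\pi(l)},\qquad f=f_{\pi(i)}=f_{\pi(j)}.$$
Fix an index $k\ne i,j$. We claim that
$$\mathbb E\big[\varsigma\,(v_i'-v_j')\wedge(v_j'-v_k')\big]=(v_i-v_j)\wedge(v_j-v_k).\tag{16}$$

By (15),
$$\begin{aligned}
\varsigma(v_i'-v_j')&=(\eta f+\Delta)+\chi\Big(\theta f+\frac RDh\Big),\\
v_j'-v_k'&=-v_k+\frac{\eta\epsilon'z+\theta\epsilon h}{p'}+\chi\,\frac{\theta Dz-\eta\epsilon h}{p'}.
\end{aligned}$$
In the expectation of their exterior product, the terms in $f\wedge h$ cancel. By (12), the left side of (16) is
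$$-(\eta f+\Delta)\wedge v_k+R\,f\wedge z+\frac{\eta\epsilon'\,\Delta\wedge z+\theta(\epsilon\,\Delta\wedge h+R\,h\wedge z)}{p'}.\tag{17}$$
The definitions and the identity $\epsilon(b_i+b_j)+R=2b_ib_j$ give
$$\Delta\wedge z=\frac\eta R\,u_i\wedge u_j,\qquad\epsilon\,\Delta\wedge h+R\,h\wedge z=\frac{\theta D}{R}\,u_i\wedge u_j.$$
By (12) again, the last term of (17) equals $u_i\wedge u_j$. So (17) is the expansion of $(\eta f+\Delta)\wedge(p_jf+u_j-v_k)$, which is the right side of (16).

*Step 5: Comparison of volumes.* For $l\ne i,j$, the edge $v_l'-v_k'=v_l-v_k$ is deterministic. Let $\mathbb D$ be the span of these edges. If $\dim\mathbb D<N-3$, the old volume is zero and there is nothing to prove. Otherwise, let $\Pi$ be the orthogonal projection onto $\mathbb D^\perp$. For a constant $\kappa>0$ that depends only on these edges, the old and new volumes are
$$\kappa\,\|\Pi(v_i-v_j)\wedge\Pi(v_j-v_k)\|\qquad\text{and}\qquad\kappa\sqrt{\det\Gamma}.$$
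Here $\Gamma$ is the $2\times2$ Gram matrix of $v_i'-v_j'$ and $v_j'-v_k'$ in the mean-square norm, taken modulo the constant vectors in $\mathbb D$.

Let $\Gamma_\varsigma$ be the Gram matrix of $\Pi(v_i'-v_j')$ and $\Pi(v_j'-v_k')$ for a given value of $\varsigma$. Every random vector $X$ satisfies
$$\min_{v\in\mathbb D}\mathbb E\|X-v\|^2\ge\mathbb E\|\Pi X\|^2,$$
so $\Gamma\succeq\mathbb E\Gamma_\varsigma$. On positive semidefinite $2\times2$ matrices, $\sqrt{\det}$ is increasing and concave. Hence
$$\sqrt{\det\Gamma}\ge\mathbb E\sqrt{\det\Gamma_\varsigma}=\mathbb E\|\Pi(v_i'-v_j')\wedge\Pi(v_j'-v_k')\|\ge\|\Pi(v_i-v_j)\wedge\Pi(v_j-v_k)\|.$$
The last step is the triangle inequality applied to the projection of (16). This proves Lemma 2. ∎
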